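# Data-Driven Leader-following Consensus for Scalar Non-Affine Agents against Composite Attacks: A Cube-Root Law for the Tolerable Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers leader-following consensus of unknown scalar agents $y_i(k+1)=f_i(y_i(k),u_i(k)+\chi_i(k))$ on a leader-rooted digraph, under denial-of-service (DoS) attacks and actuation attacks $\chi_i$. Each $f_i$ is $L$-Lipschitz in the output and has input slopes in $[\varepsilon,b]$, where $L$ and $b\ge\varepsilon>0$ are known. The leader has a known speed bound, the $\chi_i$ have bounded increments, and each link obeys a DoS budget on every time window, with any duty cycle below one. With $\kappa=b/\varepsilon$, a double-layer protocol is shown to make the errors uniformly ultimately bounded if
$$L<\max\{(1+(\kappa+1)^{-1/2})^2,\ 1+\kappa^{-1/3}/7\}.$$
No deterministic protocol does so if $L\ge\min\{3/2+\sqrt2,\ 1+8\kappa^{-1/3}\}$. The critical Lipschitz constant is therefore $1+\Theta(\kappa^{-1/3})$. For agents that are affine in the input with an unknown constant gain, it is exactly $3/2+\sqrt2$. The ultimate error bound is optimal among deterministic protocols up to an additive term that depends on neither the graph nor the DoS budget.

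## I. Introduction

A networked multi-agent system (MAS) can be attacked through its links and through its actuators. DoS attacks suppress messages, while actuation attacks (AAs) corrupt the applied inputs. The defense is harder when the agents have no model and must work from input/output data.

Model-free adaptive control (MFAC) [2], [3] is a common tool in this situation. Gong et al. [1] combined it with a twin layer (TL), which handles DoS, placed above the cyber-physical layer (CPL), which handles unbounded AAs. Their main result, [1, Theorem 2], asserts uniformly ultimately bounded (UUB) errors. It restricts the DoS duty cycle, and its bound is exponential in the burst parameter of the attacker. It also rests on the compact form dynamic linearization (CFDL), as does the later design [4]. When imposed for all inputs, the CFDL assumptions admit only static agents (Remark 1). A recent two-layer design against AAs allows richer dynamics, but for linear agents with known models [5].

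Unknown dynamic plants are the subject of the theory of feedback capability. Xie and Guo [6] proved that $y(k+1)=g(y(k))+u(k)+w(k)$ can be stabilized for all $g$ of generalized Lipschitz norm at most $L$ exactly when $L<3/2+\sqrt2$. This has been extended to networks [7], to vector plants [8], and to controllers with limited memory [9], [10]. In these models the input enters additively with a known gain, and the disturbance is bounded. Unknown constant gains have been studied for parametric stochastic plants [11]. We know of no corresponding bounds for an unknown non-affine $f(y,u)$.

This paper improves [1, Theorem 2], by means of a different protocol, for scalar agents satisfying Assumptions 1–5 below. The contributions are as follows.

1. UUB consensus with an exponentially decaying transient is obtained for non-affine and possibly unstable followers, whenever $L$ is below an explicit function of the gain ratio $\kappa$. The leader and the AAs may be unbounded, provided their increments are bounded.
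2. For deterministic protocols, the critical Lipschitz constant is shown to lie between $1+\kappa^{-1/3}/7$ and $1+8\kappa^{-1/3}$. Our direct adaptation of the rule in [6] guarantees only the order $\kappa^{-1/2}$, and a new rule is designed to reach $\kappa^{-1/3}$. For an unknown constant gain, the constant $3/2+\sqrt2$ is shown to survive both attacks.
3. Every duty cycle below one is tolerated, even if the links are attacked independently. The DoS term in the error bound is linear in the burst parameter and cannot be reduced against such attacks.

*Notations:* $\Delta y(k)=y(k)-y(k-1)$ and $a^+=\max\{a,0\}$. The map $\mathrm{sat}_\Omega$ is the projection onto $[-\Omega,\Omega]$. Time intervals consist of integers.

## II. Preliminaries and System Setup

### A. Graph Theory

The leader is node $0$ of a digraph, and the followers are nodes $1,\dots,N$. A link $(j,i)$ carries messages from $j$ to $i$. Let $h_i$ be the length of a shortest directed path from $0$ to $i$.

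**Assumption 1.** $h_i<\infty$ for every follower $i$.

### B. Data Models

The followers obey
$$y_i(k+1)=f_i(y_i(k),\bar u_i(k)),\qquad i=1,\dots,N, \tag{1}$$
where $y_i\in\mathbb R$ is measured and $\bar u_i\in\mathbb R$ is the input that reaches the plant.

**Assumption 2.** For known $L\ge0$ and $0<\varepsilon\le b$, each unknown $f_i$ belongs to the class $\mathcal F(L,\varepsilon,b)$ of functions satisfying
$$|f(y,u)-f(y',u)|\le L|y-y'|,\qquad \varepsilon\le\frac{f(y,u)-f(y,u')}{u-u'}\le b\quad(u\ne u').$$
The gain ratio is $\kappa=b/\varepsilon$.

**Assumption 3.** The leader output is any sequence with $|\Delta y_0(k)|\le\Omega$, where $\Omega$ is known.

Changing one argument at a time gives a data model that compares any two operating points.

**Lemma 1.** For $f\in\mathcal F(L,\varepsilon,b)$,
$$f(y,u+\chi)-f(y',u'+\chi')=\phi\,(u-u')+\nu$$
with $\phi\in[\varepsilon,b]$ and $|\nu|\le L|y-y'|+b|\chi-\chi'|$.

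**Remark 1.** In [1], $f$ is continuous in $u$, and $\Delta y(k+1)=\phi(k)\Delta\bar u(k)$ with $\phi(k)\in[\varepsilon,b]$ whenever $\Delta\bar u(k)\neq0$. If this holds for all initial outputs and all inputs, then $f\in\mathcal F(0,\varepsilon,b)$.

Indeed, let $p=f(y,u)$ and $q=f(y',u)$. The map $f(p,\cdot)$ is onto, and $u$ is the only input that keeps $p$ fixed. The same holds for $q$. Choose $u'$ with $f(p,u')=q$. Then $u'$ also keeps $q$ fixed, so $u'=u$ and $q=p$. □

## III. Problem Formulation

### A. Attack Descriptions

*1) DoS Attacks:* Each link $(j,i)$ has its own set $\Xi_{ji}$ of jammed instants. A message sent at time $k$ is lost if $k\in\Xi_{ji}$. Otherwise it arrives at time $k+1$. We use a duration budget of the type introduced in [12].

**Assumption 4.** There are $M\ge0$ and $0<\beta<1$ such that $|\Xi_{ji}\cap[s,t)|\le M+\beta(t-s)$ for every link and all $0\le s\le t$.

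A link is thus jammed for at most $D$ consecutive instants, where
$$D=\lfloor M/(1-\beta)\rfloor .$$
Put $H_i=h_i(D+1)$.

**Remark 2.** In [1], all links are jammed together. The budget there is stated for $s=0$, but the proof uses it on all windows. The window form is needed here too. Without it, arbitrarily long bursts are admissible, and the proof of Theorem 3(b) yields unbounded errors when $\Omega>0$. □

*2) Unbounded Actuation Attacks:* The plant receives $\bar u_i(k)=u_i(k)+\chi_i(k)$, where $u_i$ is the commanded input.

**Assumption 5.** $|\Delta\chi_i(k)|\le\bar d$ for all $i$ and $k$.

### B. Problem Formulation

A *protocol* is a deterministic rule by which each agent computes its messages, and each follower its input. At time $k$, an agent may use its own outputs and the messages it has received up to time $k$. Let $e_i(k)=y_0(k)-y_i(k)$.

**Problem LFCCA** (leader-following consensus against composite attacks). Find a protocol and a constant $B$ such that $\limsup_{k\to\infty}|e_i(k)|\le B$ for all $i$, all initial outputs, and all plants, leaders and attacks allowed by Assumptions 1–5.

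## IV. Main Results

We keep the two layers of [1]. Each follower has a twin, which is free of AAs and is reliably connected to that follower. Our twins are known software filters. Define
$$L_-(\kappa)=\max\Big\{\Big(1+\frac1{\sqrt{\kappa+1}}\Big)^2,\ 1+\frac{1}{7\kappa^{1/3}}\Big\},\qquad L_+(\kappa)=\min\Big\{\frac32+\sqrt2,\ 1+\frac{8}{\kappa^{1/3}}\Big\}.$$

### A. Design of the TL against Link-wise DoS Attacks

The leader sends $(k,y_0(k))$ at every time $k$. Twin $i$ keeps the most recent pair $(\tau_i(k),z_i(k))$ that it has received, so $z_i(k)=y_0(\tau_i(k))$, and sends this pair at every step. This is the freshness principle of Mitra et al. [13].

Let $k_i$ be the time of the first reception. The twin output is
$$\tilde y_i(k_i)=z_i(k_i),\qquad \tilde y_i(k)=\tilde y_i(k-1)+\mathrm{sat}_\Omega\big(z_i(k)-\tilde y_i(k-1)\big),\quad k>k_i. \tag{2}$$

**Theorem 1.** Under Assumptions 1, 3 and 4, $k_i\le H_i$, and for all $k\ge k_i$,
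$$|\Delta\tilde y_i(k+1)|\le\Omega,\qquad |y_0(k)-\tilde y_i(k)|\le\Omega H_i .$$

**Proof.** We show by induction on $h_i$ that $\tau_i(k)\ge k-H_i$ for $k\ge H_i$, starting from $\tau_0(k)=k$. Take a link $(j,i)$ with $h_j=h_i-1$. It is free at some $t\in[k-D-1,k-1]$, and $t\ge H_j$. Hence
$$\tau_i(k)\ge\tau_j(t)\ge t-H_j\ge k-H_i.$$
In particular, $k_i\le H_i$. For $k_i\le k<H_i$ the same inequality is trivial. Thus $|z_i(k)-y_0(k)|\le\Omega H_i$ for all $k\ge k_i$.

The increment bound follows from (2). The error bound holds at $k_i$, and at every step where (2) does not saturate. If (2) saturates upward, then $\tilde y_i(k)\le z_i(k)\le y_0(k)+\Omega H_i$. By induction on $k$, also
$$y_0(k)-\tilde y_i(k)\le y_0(k-1)-\tilde y_i(k-1)\le\Omega H_i.$$
Downward saturation is symmetric. ∎

### B. One-to-One Tracking on the CPL against Unbounded AAs

Let $L<L_-(\kappa)$. Fix a follower and drop its index. Rescale the input so that its slopes lie in $[1,\kappa]$, which leaves $b\bar d$ unchanged. Since $\mathcal F$ grows with $L$, it suffices to treat two cases.

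* **Case A:** $L<(1+(\kappa+1)^{-1/2})^2$. We may assume $L\ge1$.
* **Case B:** otherwise. Then $\kappa^{-1/3}/7>2/\sqrt{\kappa+1}$, which forces $\kappa^{1/3}>98$. We may assume $L=1+\eta$, where $\eta=\kappa^{-1/3}/7<1/600$.

An unbounded AA makes old data unreliable, so the controller works in *epochs* of bounded length. It uses a constant $\Gamma\ge1$ and an integer $T$. Both depend only on $(L,\kappa)$ and are specified in the proof.

*1) Epochs:* The input is held constant through time $k_i$, when the first epoch starts. For an epoch starting at time $t$, put
$$r=\tilde y(t+1),\quad x_k=y(t+k)-r,\quad u_k=u(t+k)-u(t),\quad S=\max\{|x_0|,|x_1|\}.$$
We call $S$ the *scale*. The epoch chooses $u_1,u_2,\dots$ and ends at the first $n\ge2$ for which
$$\max\{|x_{n-1}|,|x_n|\}\le S/2,\quad\text{or}\quad |x_n|>\Gamma S,\quad\text{or}\quad n=T. \tag{3}$$
If $S=0$, it applies $u_1=0$ and ends at $n=2$. The next epoch starts at $t+n-1$, and so chooses $u(t+n)$.

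*2) Refinement:* Partition $\mathbb R$ into intervals of length $S/(8\kappa L)$, called cells. The main phase of an epoch begins at a time $k_*\le4$ given below. For $k\ge k_*$, suppose that some $x_j$ with $k_*\le j<k$ lies in the cell of $x_k$. Then take the latest such $j$ and apply
$$u_k=u_j-x_{j+1}/\kappa. \tag{4}$$
At the first visit to a cell, apply Rule A or Rule B, according to the case.

*3) Rule A:* Here $k_*=1$. Let $I_k$ be the smallest interval containing $[-S,S]$ and $x_0,\dots,x_k$, and let $\mu_k$ be its midpoint. Choose $j<k$ to minimize $|x_k-x_j|$, and apply
$$u_k=u_j+\frac{2}{\kappa+1}(\mu_k-x_{j+1}). \tag{5}$$

*4) Rule B:* The epoch begins with $u_1=-11S/\eta$ and $u_2=0$.

* If $x_3\le0$, set $(p,q,q')=(x_1,x_2,x_3)$, $u_P=u_1$ and $k_*=3$.
* Otherwise apply $u_3=0$, and set $(p,q,q')=(x_2,x_3,x_4)$, $u_P=0$ and $k_*=4$.

In both cases, the input $u_P$ took $p$ to $q$, and the input $0$ took $q$ to $q'$. Reverse the signs of all $x$ and $u$ if necessary, so that $p\ge q$. Put $J=p-q$ and $\xi_k=x_k-(p+q)/2$.

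The rule maintains a radius $R$, a trial input $v$ and a step $s$. Initially,
$$R=4J,\qquad v=0,\qquad s=s_1:=108\eta^2J.$$
If $\xi_k\ge J-R$, apply $u_P$. Otherwise apply $v$, and call this step a *probe*.

A probe is a *miss* if $|\xi_{k+1}|>R$. The first miss fixes the sign $\sigma=-\operatorname{sign}\xi_{k+1}$. After each miss, set $R\leftarrow|\xi_{k+1}|$, and then update as follows.

* *Ordinary miss* ($\sigma\xi_{k+1}<0$): set $v\leftarrow v+\sigma s$.
* *Reversal* ($\sigma\xi_{k+1}>0$): reset $v$ to the input applied at the latest ordinary miss, and set $s\leftarrow R/\kappa$.

**Remark 3.** Rule A, the switch between stabilizing and tracking inputs, and the recursion in Step 2 below adapt [6]. Keeping one record per cell is due to Sokolov; see [9], [10]. Rule B is the main new ingredient. It raises the input quickly and accepts one large overshoot. The overshoot reveals a short interval of inputs, which can then be searched slowly. □

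**Theorem 2.** Let Assumptions 1–5 hold, and let $L<L_-(\kappa)$. Then the protocol above solves Problem LFCCA without knowledge of $M$, $\beta$, $\bar d$ or the graph. There are $C<\infty$ and $\lambda\in(0,1)$, depending only on $(L,\kappa)$, such that
$$|e_i(k)|\le\Omega H_i+C(\Omega+b\bar d)+C\lambda^{k-k_i}S_i^{0},\qquad k\ge k_i, \tag{6}$$
where $S_i^0$ is the scale of the first epoch of follower $i$.

**Proof.** Put $w=Tb\bar d$. By Lemma 1, any two steps $j,k$ of one epoch satisfy
$$x_{k+1}-x_{j+1}=\phi(u_k-u_j)+\nu,\qquad \phi\in[1,\kappa],\quad|\nu|\le L|x_k-x_j|+w. \tag{7}$$
This relation is unaffected by the sign reversal and the shift in Rule B. In Steps 1–4 we assume
$$S>0,\qquad w\le S/(8\kappa). \tag{8}$$

*Step 1: Refinement is safe.* At a step of type (4), relation (7) gives
$$x_{k+1}=\vartheta x_{j+1}+\nu,\qquad 0\le\vartheta\le1-1/\kappa,\quad|\nu|\le S/(4\kappa). \tag{9}$$
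Hence every interval that contains $[-S,S]$ and $x_{j+1}$ also contains $x_{k+1}$.

*Step 2: In Case A, $|x_k|\le\Gamma S$.* Let $R_k$ be the length of $I_k$. Let $m_k=\max_{1\le l<k}(R_{l+1}-R_l)$, with $m_1=0$.

The point $x_k$ lies either in $I_1=[-S,S]$ or in some $I_{l+1}\setminus I_l$ with $l<k$. Each endpoint of $I_l$ is $\pm S$ or one of $x_0,\dots,x_l$. Therefore $\min_{j<k}|x_k-x_j|\le m_k+2S$.

Put $c=1/(\kappa+1)$ and $W=(2L+1)S$. At a step of type (5), relation (7) gives
$$|x_{k+1}-\mu_k|\le\frac{\kappa-1}{\kappa+1}\,\frac{R_k}{2}+Lm_k+W.$$
Refinement does not enlarge $I_k$, by Step 1. So at every step,
$$R_{k+1}-R_k\le(Lm_k-cR_k+W)^+. \tag{10}$$

Let $a_1<a_2<\cdots$ be the distinct positive values of $m_k$. Put $A_n=a_1+\dots+a_n$ and $a_0=A_0=0$. By (10),
$$a_{n+1}\le La_n-cA_n+W.$$
In Case A, the number $\delta=\frac12\big(c-(\sqrt L-1)^2\big)$ is positive. Once $A_n\ge W/\delta$, it follows that
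$$A_{n+1}\le(2\sqrt L-\delta)A_n-LA_{n-1}.$$
From then on, the ratios $A_{n+1}/A_n$ are at most $2\sqrt L-\delta$. They decrease by at least $\delta$ each time, because $2\sqrt L-L/a\le a$ for $a>0$. Since they exceed $1$, there are at most $2\sqrt L/\delta$ of them.

The first $A_n$ that reaches $W/\delta$, if there is one, is at most $(L+1)W/\delta+W$. Thus
$$m_k\le\bar m:=\Big(\frac{L+1}{\delta}+1\Big)(2\sqrt L)^{2\sqrt L/\delta}\,W.$$
By (10), $R_k$ can grow only while $cR_k<L\bar m+W$. Hence
$$|x_k|\le R_k\le2S+(L\bar m+W)/c+\bar m=:\Gamma S.$$

*Step 3: In Case B, $|x_k|\le\Gamma S$.* Let $Y=-x_2$, taken before any sign reversal. Relation (7) with $j=0$ gives
$$10S/\eta\le Y\le12\kappa S/\eta,\qquad |x_{k+1}|\le L|x_k|+3S\ \text{ whenever }u_k=0.$$

If $x_3\le0$, then $|J-Y|\le S$, and $q'$ is within $\eta Y+3S\le1.3\eta Y$ of the segment joining $p$ and $q$. If $x_3>0$, then $J=Y+x_3$, $x_3\le LY+3S$, and
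$$-Y-1.3(2+\eta)\eta Y\le x_4\le x_3+\eta x_3+3S.$$
In both cases $q'$ is within $3\eta J$ of that segment, and
$$w\le S\le\eta J/9,\qquad J\le36\kappa S/\eta. \tag{11}$$

In the coordinate $\xi$, therefore, the input $u_P$ took $J/2$ to $-J/2$. The input $0$ took $-J/2$ to a point of modulus at most $J/2+3\eta J$. The set $|x|\le S$ is contained in $|\xi|\le J$.

We prove by induction over the main phase that
$$\xi_k\in[-LR,R],\qquad 4J\le R\le J/(2\eta). \tag{12}$$
This holds at $k_*$. The radius never decreases, so refinement preserves (12) by Step 1.

If Rule B applies $u_P$, then $|\xi_k-J/2|\le R-J/2$. Comparison with the step from $p$ to $q$ gives
$$|\xi_{k+1}+J/2|\le L(R-J/2)+w\le LR-J/2.$$
Hence $-LR\le\xi_{k+1}\le LR-J\le R$.

After a probe, $|\xi_{k+1}|$ is at most the updated radius. It remains to show that misses keep $R\le J/(2\eta)$. We need two estimates for a probe, whose position lies in $[-LR,J-R)$.

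First, compare the probe with the step from $q$ to $q'$. This gives $\xi_{k+1}=\phi v+\nu'$, where
$$|\nu'|\le J/2+3\eta J+L(LR-J/2)+w\le L^2R+3\eta J\le(1+3\eta)R.$$
The updates keep $\sigma v\ge0$, so
$$\sigma\xi_{k+1}\ge\sigma v-(1+3\eta)R. \tag{13}$$
Thus an ordinary miss multiplies $R$ by at most $1+3\eta$, and none occurs when $\sigma v\ge3\eta R$.

Second, suppose that the latest miss was ordinary and raised the radius from $R'$ to $R$. Its position and the present one both lie in $[-LR,J-R')$. This interval has length at most $J+4\eta R\le3J$. The present input differs from the input of that miss by $\sigma s$. Hence (7) gives
$$\sigma\xi_{k+1}\le-R+\kappa s+3LJ+w\le\kappa s. \tag{14}$$

*Up to the first reversal.* Let $n_1=\lceil1/(3\eta)\rceil$. During the first $n_1$ ordinary misses,
$$R\le4J(1+3\eta)^{n_1}\le12J.$$
After $n_1$ of them, $\sigma v=n_1s_1\ge36\eta J\ge3\eta R$, so (13) excludes another. If a reversal occurs, (14) shows that its new radius $R_*$ satisfies
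$$4J<R_*\le\kappa s_1=\frac{108}{343}\,\frac J\eta. \tag{15}$$

*After the first reversal.* The step is now $s_2=R_*/\kappa$. Let $v'$ be the input of the last ordinary miss before the reversal. The reversal itself used $v'+\sigma s_1$.

The positions of these two misses, and of any later probe, lie in $[-LR,-3J)$. When a later probe is compared with either miss through (7), we therefore have
$$|\nu|\le L(LR-3J)+w\le L^2R-3J\le R. \tag{16}$$
This has two consequences.

* There is no second reversal. While $v=v'$, comparison with the ordinary miss gives $\sigma\xi_{k+1}<R$. After any further ordinary miss, (14) gives $\sigma\xi_{k+1}\le\kappa s_2=R_*\le R$.
* There is no ordinary miss once $\sigma(v-v')\ge s_1$. Indeed, comparison with the reversal then gives $\sigma\xi_{k+1}\ge R_*-R>-R$.

So at most $\lceil s_1/s_2\rceil\le27\kappa\eta^2+1$ further misses occur. By (13) and (15),
$$R\le R_*\,e^{3\eta(27\kappa\eta^2+1)}\le\frac{108}{343}\,e^{81/343+3\eta}\,\frac J\eta<\frac J{2\eta}.$$
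This proves (12). Together with (11), it gives $|x_k|\le J/\eta\le\Gamma S$ throughout the epoch, where $\Gamma=36\kappa/\eta^2$.

*Step 4: The epoch halves the scale.* In both cases, $\Gamma$ is independent of $T$. Set
$$n_0=\lceil\kappa\ln(4\Gamma)\rceil,\qquad Q=n_0\lceil16\kappa L\Gamma+2\rceil,\qquad T=2Q+6.$$
By (9), the output that follows the $(l+1)$th main-phase visit to a cell has modulus at most
$$(1-1/\kappa)^l\,\Gamma S+S/4.$$
For $l\ge n_0$, this is at most $S/2$. At most $16\kappa L\Gamma+2$ cells are visited. Hence at most $Q$ main-phase steps produce an output of modulus above $S/2$.

Among $2Q+2$ consecutive main-phase steps, two consecutive ones must therefore produce outputs of modulus at most $S/2$. So under (8), the first condition in (3) holds when the epoch ends.

*Step 5: Iteration.* Now drop (8). By construction, each input of an epoch differs from an earlier input of that epoch by at most $2\Gamma S$. All outputs except possibly the last have modulus at most $\Gamma S$. Thus (7) gives, throughout every epoch,
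$$|x_k|\le C_1S+w,\qquad C_1=(1+2\kappa+2L)\Gamma. \tag{17}$$
If (8) fails, then $S\le8\kappa w$. Combining (17) with Step 4, every epoch ends with
$$\max\{|x_{n-1}|,|x_n|\}\le S/2+C_2w,\qquad C_2=8\kappa C_1+1. \tag{18}$$

By Theorem 1, the twin stays within $T\Omega$ of $r$ during an epoch. The successive scales $S^0,S^1,\dots$ therefore satisfy $S^{m+1}\le S^m/2+C_2w+T\Omega$, and so
$$S^m\le2^{-m}S^0+2(C_2w+T\Omega).$$
At a time $k$ in epoch $m$, we have $|y(k)-\tilde y(k)|\le C_1S^m+w+T\Omega$ and $m\ge(k-k_i)/T-1$. Adding the error bound of Theorem 1 gives (6), with $\lambda=2^{-1/T}$. ∎

**Remark 4.** By Remark 1, Theorem 2 with $L=0$ already covers the plants that satisfy the CFDL assumptions of [1] for all inputs. If the CFDL relation is instead postulated only along the closed-loop trajectory, use (2) with $\Delta u_i(k)=\epsilon_i(k)/b$, where $\epsilon_i=\tilde y_i-y_i$. Then
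$$|\epsilon_i(k+1)|\le(1-1/\kappa)|\epsilon_i(k)|+\Omega+b\bar d.$$
Hence $\limsup_k|e_i(k)|\le\Omega H_i+\kappa(\Omega+b\bar d)$, again for every $\beta<1$. □

### C. Limits on Every Deterministic Protocol

**Theorem 3.** Let Assumption 1 hold. Fix any protocol and any follower $i$.

(a) If $L\ge L_+(\kappa)$, then there is $f_i\in\mathcal F(L,\varepsilon,b)$ for which $e_i$ is unbounded, with zero initial outputs, $y_0\equiv0$ and no attacks.

(b) For the plants $f_j(y,u)=bu$, there are a leader and attacks satisfying Assumptions 3–5 such that
$$\limsup_{k\to\infty}|e_i(k)|\ge\Omega H_i+\Omega+b\bar d.$$

**Proof.** (a) Fix the other plants. The input $u_k$ of follower $i$ is then a function of its outputs $x_0,\dots,x_k$. Rescale and shift the input so that its slopes lie in $[1,\kappa]$ and $u_0=0$. We choose the outputs one at a time, starting with $x_0=0$ and $x_1=1$.

*Admissible outputs.* For $P=(x,u)$ and $P'=(x',u')$, put
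$$\rho(P,P')=L|x-x'|+\psi(u-u'),\qquad\psi(a)=\max\{a,\kappa a\}.$$
The function $\rho$ satisfies the triangle inequality. Moreover, $f\in\mathcal F(L,1,\kappa)$ exactly when $f(P)-f(P')\le\rho(P,P')$ for all $P,P'$. With $P_j=(x_j,u_j)$, define
$$F_k^+(P)=\min_{j<k}\,[x_{j+1}+\rho(P,P_j)],\qquad F_k^-(P)=\max_{j<k}\,[x_{j+1}-\rho(P_j,P)].$$
Suppose that the data so far satisfy
$$x_{j+1}-x_{l+1}\le\rho(P_j,P_l)\quad\text{for all }j,l. \tag{19}$$
Then $F_k^-\le F_k^+$ everywhere, and any choice $x_{k+1}\in[F_k^-(P_k),F_k^+(P_k)]$ preserves (19).

For an infinite sequence of such choices, set $f(P)=\inf_j[x_{j+1}+\rho(P,P_j)]$, as in McShane's extension [14]. This function is finite, since it is at least $x_1-\rho(P_0,P)$. It belongs to the class and reproduces the data. It therefore suffices to construct an unbounded admissible sequence for $L=L_+(\kappa)$.

*The case $L=3/2+\sqrt2$.* This is the argument of [6]. Let $R_k$ be the length of the convex hull of $x_0,\dots,x_k$. If $x_k$ is a new extreme point, the admissible interval has length at least $2L(R_k-R_{k-1})$. Choose its endpoint farther from the midpoint of the hull. With $\alpha=1+1/\sqrt2$, this gives
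$$R_{k+1}\ge R_k/2+L(R_k-R_{k-1})=2\alpha R_k-\alpha^2R_{k-1}.$$
Since $R_0=0$ and $R_1=1$, induction gives $R_{k+1}\ge\alpha R_k$.

*The case $L=1+\eta$, with $\eta=8\kappa^{-1/3}<2$.* Put
$$\theta=\frac{\eta}{2+\eta},\qquad\Lambda=\frac{3(2+\eta)^2}{\eta},\qquad X_k=\max_{j\le k}|x_j|.$$
Since $2(2+\eta)\big(\eta+3(2+\eta)^2\big)\le400<\kappa\eta^3$, we have
$$\frac{1+\Lambda}{\kappa}\le\frac{\eta^2}{2(2+\eta)}=\frac\eta2-\theta. \tag{20}$$

Call time $1$ a *jump*. At time $k\ge1$, if an endpoint of the admissible interval has modulus at least $\Lambda X_k$, choose it and call $k+1$ a jump. Otherwise, choose the upper endpoint if the latest jump had a positive value, and the lower endpoint if it had a negative value.

Infinitely many jumps make the sequence unbounded. So let $t$ be the last jump, and put $X=X_{t-1}$. By the symmetry $(x,u)\mapsto(-x,-u)$, assume $x_t>0$. Then $x_t\ge\Lambda X$. Define
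$$A=\min_{j<t}(x_{j+1}-Lx_j-u_j),\qquad U_k=\min_{j<k}u_j .$$

Suppose $t\ge2$, so that $|x_1|\le X$. For $j<t$, use $x_{j+1}\ge-X$ and compare $P_j$ with $P_0$ through (19).

* If $u_j\ge0$, then $x_{j+1}-u_j\ge x_1-L|x_j|\ge-(1+L)X$.
* If $u_j<0$, then $x_{j+1}-u_j\ge-X$, and $u_j\ge x_{j+1}-x_1-L|x_j|\ge-(2+L)X$.

Hence $A\ge-(1+2L)X$ and $U_t\ge-(2+L)X$. It follows that
$$U_t+A\ge-3(2+\eta)X=-\theta\Lambda X\ge-\theta x_t.$$
The conclusion $U_t+A\ge-\theta x_t$ also holds for $t=1$, where $U_1+A=1$.

We claim that for all $k\ge t$,
$$x_k=X_k,\qquad U_k+A\ge-\theta x_k,\qquad x_{j+1}-Lx_j-u_j\ge A\ \ (j<k). \tag{21}$$
This holds at $t$. Assume it at $k$. If $u_k<U_k$, then
$$F_k^-(P_k)\le X_k-\kappa(U_k-u_k).$$
As no jump occurs, $F_k^-(P_k)>-\Lambda X_k$. So in every case $U_{k+1}\ge U_k-(1+\Lambda)x_k/\kappa$. By (20), this gives $U_{k+1}+A\ge-\eta x_k/2$.

Next, $\rho(P_k,P_j)\ge L(x_k-x_j)+u_k-u_j$. Therefore
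$$x_{k+1}=F_k^+(P_k)\ge Lx_k+u_k+A\ge(1+\eta/2)x_k.$$
Finally, $\eta x_k/2\le\theta x_{k+1}$, so (21) holds at $k+1$. The outputs grow geometrically, which proves (a).

(b) Consider an episode starting at time $t$, with a sign $\varsigma=\pm1$ to be chosen.

* The leader moves with slope $\varsigma\Omega$ from $t$ to $t+H_i+1$.
* The signal $\chi_i$ has the single increment $-\varsigma\bar d$, at time $t+H_i$.
* For $m=1,\dots,h_i$, every link from distance $m-1$ to distance $m$ is jammed for $D$ instants, starting at $t+1+(m-1)(D+1)$.

Distances are measured from the leader. Every link that enters the set of nodes at distance at least $m$ goes from distance $m-1$ to distance $m$. By induction on $m$, the data of these nodes do not depend on $\varsigma$ before time $t+1+m(D+1)$. In particular, $u_i(t+H_i)$ does not depend on $\varsigma$. Thus
$$e_i(t+H_i+1)=E+\varsigma\big(\Omega(H_i+1)+b\bar d\big),$$
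with $E$ independent of $\varsigma$. One of the two signs gives the stated error.

Repeat such episodes, at least $D/\beta$ instants apart, and keep all exogenous signals constant in between. To check Assumption 4, take a window that meets $n$ bursts of a link and contains $\ell\le D$ instants of the first. It has at most $\ell+(n-1)D$ jammed instants, and its length is at least $\ell+(n-1)D/\beta$. Since $\ell\le M+\beta\ell$, the budget is respected. ∎

**Corollary 1.** Let Assumptions 1–5 hold.

(i) The supremum $L^*$ of the values of $L$ for which Problem LFCCA is solvable satisfies
$$\tfrac17\kappa^{-1/3}\le L^*-1\le8\kappa^{-1/3}.$$

(ii) Restrict the plants to $f_i(y,u)=g_i(y)+\gamma_iu$, with unknown constants $\gamma_i\in[\varepsilon,b]$. Then, for every $\kappa$, the problem is solvable if and only if $L<3/2+\sqrt2$. In that case a bound of the form (6) holds.

**Proof.** Part (i) combines Theorems 2 and 3(a). Necessity in (ii) is Theorem 3(a) for the subclass $\mathcal F(L,b,b)$.

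For sufficiency, rescale so that $\gamma\in[1,\kappa]$. Fix $\kappa'>1$ with $L<(1+(\kappa'+1)^{-1/2})^2$. Replace each epoch of scale $S>0$ by the following block, during which $r$ stays fixed.

1. Apply $u_1=-ZS$, and let $\hat\gamma$ be the projection of $(x_1-x_2)/(ZS)$ onto $[1,\kappa]$.
2. Run $m$ epochs designed for the slope interval $[\hat\gamma/\sqrt{\kappa'},\hat\gamma\sqrt{\kappa'}]$.

Suppose $b\bar d\le S$. Then $|\hat\gamma-\gamma|\le(2L+1)/Z$, so for a large constant $Z$ the slope interval contains $\gamma$. The first of the $m$ epochs has scale at most $(\kappa Z+2L+2)S$. Choose $m$ with $2^{m-1}\ge\kappa Z+2L+2$. By (18), the block ends with scale at most $S/2+O(b\bar d)$.

Suppose instead $b\bar d>S$. The slope interval may now be wrong. However, $\gamma$ is at most $\kappa\sqrt{\kappa'}$ times its lower endpoint, so (17) holds with larger constants. All outputs $x_k$ of the block are then $O(b\bar d)$.

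The blocks thus have bounded length and satisfy (17) and (18), with constants depending only on $(L,\kappa)$. The iteration in Step 5 gives (6). ∎

## V. Numerical Example

The values in this section are evaluations of the bounds above, not simulation results.

The graph used in [1] has $(h_1,\dots,h_4)=(1,2,1,2)$. For the rates $\alpha_1=0.9$ and $\alpha_2=1.05$ reported there, [1, Theorem 1] requires approximately $\beta<0.68$. At $\beta=0.2$, the TL error bounds compare as follows.

| $M$ | Formula of [1] | Theorem 1 |
|---|---|---|
| $10$ | $\approx65\,\Omega$ | $26\,\Omega$ |
| $50$ | $\approx3.1\times10^4\,\Omega$ | $126\,\Omega$ |

The bounds on the critical Lipschitz constant take the following rounded values.

| $\kappa$ | $1$ | $3$ | $10^3$ | $10^9$ |
|---|---|---|---|---|
| $L_-(\kappa)$ | 2.914 | 2.25 | 1.064 | 1.00014 |
| $L_+(\kappa)$ | 2.914 | 2.914 | 1.8 | 1.008 |

For instance, $f(y,u)=1.2y+2u+\sin(y+u)$ belongs to $\mathcal F(2.2,1,3)$. Under a constant input it diverges from large initial outputs, and it violates the CFDL assumptions. Since $2.2<L_-(3)$, Theorem 2 applies to it for every $\beta<1$.

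## VI. Conclusion

UUB leader-following consensus under link-wise DoS and AAs with bounded increments has been established for unknown scalar non-affine agents with $L<L_-(\kappa)$. For deterministic protocols, the critical Lipschitz constant is $1+\Theta(\kappa^{-1/3})$, and it equals $3/2+\sqrt2$ when the input gain is constant. For $L<L_-(\kappa)$, the best ultimate error of follower $i$ lies between $\Omega H_i+\Omega+b\bar d$ and $\Omega H_i+C(\Omega+b\bar d)$.

The exact critical value for non-affine agents with $\kappa>1$ is not determined here. The constant $C$ and the transients of Rule B are large and have not been optimized.
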